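# Stabilization of One Qubit of a Controllable Closed Quantum System by Continuous State Feedback Is Undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask whether quantum Lyapunov control has a complete convergence criterion in the degenerate cases. The feedback laws considered are continuous, time-independent functions of the pure state, taken up to global phase. For controllable systems consisting of a qubit and a finite register, with 18 control Hamiltonians, we prove that no algorithm decides whether the qubit can be stabilized in the state $|0\rangle$. The proof turns a system of Diophantine equations into Hamiltonians. If the equations are solvable, a smooth Lyapunov control based on the average value of a projector converges from almost every initial state. If they are not, no continuous feedback stabilizes the qubit even locally. For a single target eigenstate and an unrestricted number of controls, we prove that stabilizability is PSPACE-hard.

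## I. INTRODUCTION

Lyapunov control designs the fields of a closed quantum system so that a function of the state decreases, for instance the average value of a Hermitian operator $P$. Its convergence is well understood when i) the transition frequencies are distinct and ii) the relevant levels are directly coupled [1]–[3]. Systems violating these conditions are called degenerate. Beauchard et al. [4] and Zhao et al. [5] treated some of them by adding a state-dependent perturbation to the control. Cong, Meng and Kuang [6] extended this method to several control Hamiltonians, and argued that suitable perturbations exist in most cases. However, these works give sufficient conditions only. They leave open how to recognize the controllable systems for which a convergent feedback exists.

For general nonlinear systems, there are topological necessary conditions for stabilizing points [7], [8] and sets [9], and stabilizability of polynomial systems is NP-hard [10]. In quantum control, Bondar and Pechen [11] proved the undecidability of reaching a target with a finite set of digitized operations. They also noted that controllability with continuous fields is decidable, by the Lie algebra rank test.

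We show that stabilizability has no comparable test, even among systems that pass the rank test. The contributions are the following.

i) For a qubit coupled to a register of arbitrary finite dimension, with 18 controls, it is undecidable whether a continuous time-independent feedback stabilizes the qubit in $|0\rangle$. This holds for both local and almost global stabilization (Theorem 2).

ii) For a single target eigenstate, with the number of controls as part of the input, both problems are PSPACE-hard (Theorem 3).

The encoding of Diophantine equations by maps into a sphere is due to Čadek et al. [12]. The new step is to realize such an obstruction with unitary bilinear dynamics, where the equilibria for each fixed control are just eigenspaces. We store the equations in the way one degenerate eigenspace jumps as the controls vary.

## II. CONTROL SYSTEM AND CONVERGENCE CONDITION

The system is

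$$i|\dot\psi\rangle=H(u)|\psi\rangle,\qquad H(u)=H_0+\sum_{k=1}^r u_kH_k, \tag{1}$$

with Hermitian $N\times N$ matrices $H_k$ and real controls $u_k$. States are unit vectors up to phase, identified with $\rho=|\psi\rangle\langle\psi|\in\mathbb{CP}^{N-1}$. The system is *controllable* if the Lie algebra generated by the $iH_k$ contains $su(N)$. A *feedback* is a continuous function $u(\rho)$. A state is an *equilibrium* of the feedback if it is an eigenvector of $H(u(\rho))$.

Let $P$ be an orthogonal projector with $P\ne0,I$, and put

$$V=\langle\psi|P|\psi\rangle. \tag{2}$$

The target set is $\{V=0\}$. We consider two properties.

**(L)** Some feedback, defined near the target set, makes that set asymptotically stable.

**(G)** Some smooth feedback on $\mathbb{CP}^{N-1}$ gives $\dot V\le0$, and gives $V\to0$ from every initial state with $V<1$.

Property (G) implies (L). In this section we first reduce (G) to the removal of equilibria. We then design Hamiltonians with prescribed equilibria, and finally prove a topological lemma used in both cases. The first step combines Jurdjevic–Quinn damping [13] with Coron's idea of using a generic feedback [14].

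**Theorem 1:** Let $\operatorname{rank}P\ge3$, and suppose that:

i) $H_0,\dots,H_{r-1}$ commute with $P$, and the Lie algebra generated by $iH_0,\dots,iH_{r-1}$ contains $su(\ker P)\oplus su(\operatorname{ran}P)$;

ii) $[H_r,P]\ne0$.

Then (1) is controllable. It has property (G) if, in addition,

iii) for some smooth $\gamma:\mathbb{CP}^{N-1}\to\mathbb R^{r-1}$, the feedback $(\gamma,0)$ has no equilibrium with $0<V<1$.

**Proof:**

Let $\mathcal O$ be the real space of Hermitian matrices that are block off-diagonal with respect to $P$. For $n\ge3$, the real associative algebra generated by $su(n)$ is the algebra of all complex $n\times n$ matrices. Hence a real subspace of $\mathcal O\cong\operatorname{Hom}(\ker P,\operatorname{ran}P)$ invariant under $su(\ker P)\oplus su(\operatorname{ran}P)$ is complex, and is therefore $0$ or $\mathcal O$. Commutators with $iH_r$ give a nonzero element of $i\mathcal O$ in the Lie algebra of (1). That algebra thus contains $i\mathcal O$, which generates $su(N)$.

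Let $f_k$ be the vector field of $H_k$, and put $h_O(\rho)=\operatorname{tr}(O\rho)$, so that $f_kh_O=h_{i[H_k,O]}$. Consider the open set

$$\mathcal N=\{(\rho,O):0<V(\rho)<1,\ O\in\mathcal O,\ f_kh_O(\rho)\ne0\text{ for some }1\le k<r\},$$

and fix an integer $e>\dim\mathcal N$. Let $\Theta$ range over the $\mathbb R^{r-1}$-valued polynomial functions of $\rho$ with degree less than $e$ and $\max|\Theta|<1$. By iii), there is a smooth function $\sigma$ on $[0,1]$, positive on $(0,1)$, such that none of the fields

$$f_\Theta=f_0+\sum_{k=1}^{r-1}\big(\gamma_k+\sigma(V)\Theta_k\big)f_k$$

vanishes on $\{0<V<1\}$.

The map $(\rho,O,\Theta)\mapsto\big(f_\Theta^{\,l}h_O(\rho)\big)_{l=1}^e$ is a submersion for $(\rho,O)\in\mathcal N$. To see this, choose $k$ with $f_kh_O(\rho)\ne0$, and an affine function $\ell$ with $\ell(\rho)=0$ and $f_\Theta\ell(\rho)\ne0$. Vary $\Theta_k$ by $\ell^s$, where $0\le s<e$. The first variation of component $l$ is zero for $l\le s$. For $l=s+1$ it is

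$$s!\,\sigma(V)\,(f_\Theta\ell)^s f_kh_O(\rho)\ne0 .$$

The resulting matrix is triangular and invertible. Since $e>\dim\mathcal N$, Sard's theorem gives a $\Theta$ for which the map has no zero on $\mathcal N$. Fix it and set

$$u_k=\gamma_k+\sigma(V)\Theta_k\quad(k<r),\qquad u_r=-\langle\psi|i[H_r,P]|\psi\rangle. \tag{3}$$

Then $\dot V=-u_r^2$.

Suppose that $V$ tends to a limit in $(0,1)$. LaSalle's principle gives a trajectory of $f_\Theta$ in that level set on which $u_r=0$. Let $\mathcal O'$ consist of the $O\in\mathcal O$ for which $h_O$ vanishes on this trajectory. It contains $i[H_r,P]\ne0$.

For $O\in\mathcal O'$, all the functions $f_\Theta^{\,l}h_O$ vanish on the trajectory. By the choice of $\Theta$, so do $f_1h_O,\dots,f_{r-1}h_O$, and hence so does $f_0h_O$. Thus $\mathcal O'$ is invariant, and $\mathcal O'=\mathcal O$. The pure states on the trajectory then commute with $P$, contradicting $0<V<1$. □

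Next we design the Hamiltonians. Let $T(t)=\sum_{|\alpha|\le d}T_\alpha t^\alpha$ be a polynomial matrix in $t\in\mathbb R^p$, with $d\ge1$. Its usual linearization acts on $\xi=(\xi_\alpha)_{|\alpha|\le d}$ by

$$L(t)\xi=\Big((\xi_{\alpha+e_k}-t_k\xi_\alpha)_{|\alpha|<d,\ k\le p},\ \sum_\alpha T_\alpha\xi_\alpha\Big). \tag{4}$$

It has the form $L(t)=L_0+\sum t_kL_k$, and

$$\ker L(t)=\nu(t)\otimes\ker T(t),\qquad \nu(t)=(t^\alpha)_{|\alpha|\le d}. \tag{5}$$

The kernels for distinct $t$ meet only in $0$, so $L_0,\dots,L_p$ have no common kernel.

For a matrix $L$ with $n\ge3$ rows and a Hermitian $n\times n$ matrix $\Omega$, define

$$\mathsf H(L,\Omega)=\begin{pmatrix}0&L^\dagger\\ L&\Omega\end{pmatrix},$$

acting on pairs $(\xi,\zeta)$. If $L\xi=0$, it annihilates $(\xi,0)$ for every $\Omega$. Let $D=\operatorname{diag}(1,4,\dots,n^2)$ and $C=\sum_{l<n}(|l\rangle\langle l+1|+|l+1\rangle\langle l|)$.

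**Lemma 1:** i) If $\Omega\ge\Lambda I$ and $\Lambda>\|L\|$, then $\mathsf H(L,\Omega)$ has kernel $\ker L\oplus0$ and spectrum in $(-\Lambda,0]\cup[\Lambda,\infty)$. If instead $\Omega\le-\Lambda I$, the kernel is the same and the spectrum lies in the negative of this set.

ii) Let $L(t)$ and $L'(t)$ be affine in $t$, each with $n$ rows and with no common kernel of its coefficients. The Lie algebra generated by the coefficients of

$$i\,\mathsf H(L(t),\mu D+\mu'C)\ \oplus\ i\,\mathsf H(L'(t),-2\mu D+\mu'C),$$

as an affine function of $(t,\mu,\mu')$, contains the special unitary algebra of each block. The same holds for the first block alone.

**Proof:**

i) An eigenvector satisfies $L^\dagger\zeta=\lambda\xi$ and $L\xi+\Omega\zeta=\lambda\zeta$. If $\lambda=0$, then $\langle\zeta,\Omega\zeta\rangle=0$, so $\zeta=0$. Otherwise $\zeta\ne0$, and taking $|\zeta|=1$ gives

$$\lambda=\langle\zeta,\Omega\zeta\rangle+|L^\dagger\zeta|^2/\lambda .$$

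Thus $\lambda\ge\Lambda$ if $\lambda>0$, and $\lambda^2\le\|L\|^2$ if $\lambda<0$. Changing all signs gives the second statement.

ii) The consecutive gaps of $D$ and $-2D$ have distinct absolute values. Commutators with $i(D\oplus-2D)$ therefore separate the links of $i(C\oplus C)$, and generate $su(n)$ on each $\zeta$-space. Repeated commutators with the first copy of $su(n)$, and their sums, replace $L_k$ by $BL_k$ for an arbitrary complex matrix $B$ and remove the other block. As the $L_k$ have no common kernel, $\sum B_kL_k$ is arbitrary. So we obtain all off-diagonal skew-Hermitian matrices of the first block, and these generate its special unitary algebra. The second block is treated in the same way. □

We now express the removal of equilibria topologically. Let $X$ be a set of pairs whose first entry is $t\in\mathbb R^p$. Call a continuous map $w:X\to\mathbb R^p\setminus\{0\}$ *admissible* if $w-t$ is bounded. In our applications, a pair represents a state that is stationary when the controls equal $t$, and $w$ is the amount by which a feedback misses that value.

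Degrees of $w$ mean degrees of $w/|w|$, and all homology and cohomology is integral. Compact semialgebraic pairs are triangulable [15], so they have the homotopy extension property.

Let $j$ be even and $p=m+2j-1$. Write $t=(q,y)\in\mathbb R^m\times\mathbb R^{2j-1}$, and put

$$\kappa(t)=(|q|^2-1,y)\in\mathbb R^{2j}=\mathbb C^j,\qquad Y_0=\kappa^{-1}(0)=S^{m-1}\times\{0\},$$

$$X_0=\{(t,b):b\in S^{2j-1},\ \kappa(t)\in\mathbb Cb\}. \tag{6}$$

**Lemma 2:** i) $X_0$ has an admissible map $w_0$.

ii) For $R>1$, the closure $X_R\subset X_0$ of $\{(t,\kappa(t)/|\kappa(t)|):|t|\le R,\ t\notin Y_0\}$ is a compact orientable manifold. Its boundary consists of the sphere $|t|=R$ and $Y_0\times S^{2j-1}$. If $m>1$, every admissible map has degree $\pm1$ on $Y_0\times S^{2j-1}$.

iii) Let $Y_1\supset Y_0$, $F\supset S^{2j-1}$ and $X'$ be compact semialgebraic sets, with

$$Y_1\times S^{2j-1}\subset X'\subset Y_1\times F,\qquad \dim Y_1\le p-3.$$

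If the restriction of $w_0$ to $Y_0\times S^{2j-1}$ extends over $X'$ without zeros, then $X_0\cup X'$ has an admissible map.

**Proof:**

i) The unit vector $Jb=(-\bar b_2,\bar b_1,\dots,-\bar b_j,\bar b_{j-1})$ is Hermitian orthogonal to $b$. Write $Jb/2=(s,y)\in\mathbb R\times\mathbb R^{2j-1}$ and put $\gamma_0(b)=(\sqrt{1+s}\,e_1,y)$. Then $\kappa(\gamma_0(b))=Jb/2\notin\mathbb Cb$, so $w_0=t-\gamma_0(b)$ is admissible.

ii) Near $Y_0$, the functions $(q/|q|,\kappa)$ are coordinates, and passing to $X_R$ replaces $\kappa$ by its polar coordinates. This gives the manifold and its boundary. For large $R$, an admissible map has degree one on the outer sphere, and its total boundary degree is zero.

iii) Outside $Y_0\times S^{2j-1}$, the set $X_0\cap X'$ is a circle bundle over $Y_1\setminus Y_0$, of dimension at most $p-2$. Since $\mathbb R^p\setminus\{0\}$ is $(p-2)$-connected, the given extension is homotopic to $w_0$ on $X_0\cap X'$. By homotopy extension, $w_0$ extends over the compact set $X'$ without zeros. □

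## III. TARGET SUBSPACE CASE

Let the Hilbert space be $\mathbb C^2\otimes\mathbb C^{N/2}$, and let $P=|1\rangle\langle1|\otimes I$. Then $V\to0$ means that the reduced state of the qubit tends to $|0\rangle\langle0|$.

**Theorem 2:** There is an algorithm that converts any finite system $\mathcal S$ of integer polynomial equations into a controllable system (1), with $r=18$ and matrix entries in $\mathbb Q(i)$, such that:

i) if $\mathcal S$ has an integer solution, then (G) holds;

ii) otherwise, for every $\varepsilon\in(0,1)$, every feedback defined on $\{V=\varepsilon\}$ has an equilibrium there, and so (L) fails.

Consequently, both (L) and (G) are undecidable for these systems.

We first fix an auxiliary space and an integer $M$, both independent of $\mathcal S$. We then encode $\mathcal S$ in a set $X$. The theorem will follow from two propositions, which relate admissible maps on $X$ to integer solutions and to feedback laws.

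Regard $\mathbb C^6\subset\mathbb C^7\subset\mathbb C^{15}$ as coordinate subspaces. Let $F$ be the space of pairs $[a,b]$ of unit vectors in $\mathbb C^{15}$, taken up to a common phase. Put

$$F_+=\{b\in\mathbb C^6\},\qquad F_-=\{a\in\mathbb Ce_1\},\qquad F_0=F_+\cap F_-.$$

The map $b\mapsto[e_1,b]$ identifies $S^{29}$ with $F_-$, and $S^{11}$ with $F_0$.

The projection $\beta[a,b]=[b]$ makes $F$ an $S^{29}$-bundle over $\mathbb{CP}^{14}$. Hence $H^*(F)$ is free. In degrees at most 28 it has the basis $1,h,\dots,h^{14}$, where $h\in H^2(F)$ comes from the generator of $H^2(\mathbb{CP}^{14})$.

Similarly $H_{11}(F_+)=H_{11}(\mathbb{CP}^5)=0$, so $F_0$ bounds a chain $c_+$ in $F_+$. In $F_-$ it bounds the hemisphere $c_-=\{b\in\mathbb C^7:|b|=1,\ b_7\ge0\}$. The map $\beta$ sends $c_+$ into $\mathbb{CP}^5$, and on $c_-$ it is the characteristic map of the top cell of $\mathbb{CP}^6$. Thus the cycle $c=c_+-c_-$ satisfies

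$$\langle h^6,c\rangle=\pm1. \tag{7}$$

Split $S^3$ into hemispheres $\Delta_\pm$ with common boundary $S^2$, and put

$$G=(S^2\times F)\cup(\Delta_+\times F_+)\cup(\Delta_-\times F_-).$$

In this space,

$$\partial(\Delta_+\times c_++\Delta_-\times c_-)=S^2\times c-S^3\times F_0. \tag{8}$$

**Lemma 3:** For some even integer $M>0$, there is a map $\Phi:G\to S^{14}$ of degree $M$ on $S^3\times F_0$.

**Proof:**

Let $W=\mathbb{CP}^{15}/\mathbb{CP}^5$. The map $F\to W$ induced by $\beta$ is constant on $F_+$. It is null-homotopic on $F_-$, because $\beta|_{F_-}$ is the attaching map of the top cell of $\mathbb{CP}^{15}$.

Serre [16] proved that on a finite complex, every cohomology class of odd degree $n$ has a nonzero multiple induced by a map to $S^n$. Apply this to the generator of $H^{13}(\Sigma W)$ and suspend. We obtain a map $S^2\wedge W\to S^{14}$ of nonzero degree on the bottom cell.

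By (7), the composite $S^2\times F\to S^2\wedge W\to S^{14}$ has nonzero degree on $S^2\times c$. It is null-homotopic on each of $S^2\times F_\pm$, so it extends over $\Delta_\pm\times F_\pm$. Now use (8), and compose with a self-map of $S^{14}$ of degree $\pm2$. □

The constant $M$ is fixed from now on and is built into the algorithm.

*The equations.* By adding unknowns, we may assume that $\mathcal S$ is quadratic. For each unknown $z_0$, add new unknowns and the equations $z_{l+1}=z_l^2$ for $0\le l<M$. Homogenize with a further unknown $x_0$, obtaining integer quadratic forms $Q_l(x)$.

A solution of $\mathcal S$ gives a common integer zero with $x_0=1$. Conversely, a common integer zero with $x_0=\pm M$ gives a rational solution whose denominators divide $M$. If $z_0$ has denominator $\delta$, then $\delta^{2^M}$ divides $M$, so $\delta=1$. Hence $\mathcal S$ then has an integer solution.

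*The complex.* Following [12], take a wedge of 2-spheres, one for each $x_i$. For each $Q_l$, attach a 4-cell by the combination of Whitehead products that has the coefficients of $Q_l$. Up to homotopy, this is a connected finite simplicial complex $K$ of dimension at most 4, in which the sphere for $x_0$ is the boundary $S$ of a tetrahedron. In suitable bases of the free groups $H^2(K)$ and $H^4(K)$,

$$\langle x,S\rangle=x_0,\qquad x\smile x=(2Q_l(x))_l. \tag{9}$$

Simplicial cohomology rings are computable, so such a complex can be found by enumeration.

Steenrod [17] proved that on a complex of dimension at most 4, a class $x\in H^2$ with $x\smile x=0$ is induced by a map to $S^2$. Therefore $K$ retracts onto $S$ if $\mathcal S$ is solvable.

Attach two cones $\Delta_\pm$ over $S$, and put $Z=K\cup\Delta_+\cup\Delta_-$. Identify $\mathbb R^4$ with the quaternions. Define $g:Z\to\mathbb R^4$, linear on simplices, as follows. The vertices of $S$ go to those of an integer tetrahedron centered at $0$ in the imaginary quaternions. The apex of $\Delta_+$ goes to $1$, and all other vertices go to $-1$.

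By (9), $S$ does not bound, so no simplex contains all four of its vertices. Thus $g$ maps into the boundary of a bipyramid. The map $\hat g=g/|g|$ identifies $\Delta_+\cup\Delta_-$ with $S^3$, and $S$ with $S^2$. With this identification, $\hat g$ is a retraction of $Z$ onto $S^3$, and $\hat g(K)\subset\Delta_-$.

*The algebraic sets.* Let $Z'$ be $Z$ with a cone over $S^3$ attached. Call its apex $o$, and list the vertices of $Z'$ as $v_1,v_2,\dots$. Let $\hat Z$ be the set of real unit vectors $\lambda$ whose support is a simplex of $Z'$. The map

$$\pi:\hat Z\to Z',\qquad \pi(\lambda)=\sum\lambda_i^2v_i,$$

has a continuous section $s$, given by nonnegative square roots.

Two points of $\hat Z$ differ in at most ten coordinates. So the Vandermonde map $\lambda\mapsto\sum_l\lambda_l(1,l,\dots,l^{10})$ embeds $\hat Z$ in $\mathbb R^{11}$. Identify $\hat Z$ with its image, translated so that $s(o)=0$.

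Use (6) with $m=4$, $j=6$ and $p=15$, and define

$$Y_1=S^3\times\hat Z,\qquad Y_\pm=\{(\hat g(\pi y)^M,\,y):y\in\hat Z,\ \pi y\in K\cup\Delta_\pm\}. \tag{10}$$

The power is quaternionic. The set $Y_1$ has dimension 7 and contains $Y_0$ and $Y_\pm$.

These sets are algebraic over $\mathbb Q$. Indeed, the part of $\hat Z$ over a closed simplex is an ellipsoid in a rational affine subspace, and $g\circ\pi$ is polynomial on it. The graph equation $|g(\pi y)|^Mq=g(\pi y)^M$ is polynomial because $M$ is even. Using sums of squares and products, we can thus compute rational polynomials $\varphi_1,\varphi_\pm$ whose real zero sets are $Y_1,Y_\pm$.

Define subspaces of $\mathbb C^{15}$ by

$$A(t)=\begin{cases}\mathbb C^{15},&t\in Y_+,\\ \mathbb Ce_1,&t\notin Y_+,\end{cases}\qquad
B(t)=\begin{cases}\mathbb C^{15},&t\in Y_-,\\ \mathbb C^6,&t\in Y_1\setminus Y_-,\\ \mathbb C\kappa(t),&t\notin Y_1.\end{cases}$$

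They are the kernels of the polynomial matrices given by the equations

$$\begin{aligned}A(t):&\quad\varphi_+a_l=0\ \ (l>1),\\ B(t):&\quad\varphi_-b_l=0\ \ (l>6),\qquad \varphi_1(\kappa_kb_l-\kappa_lb_k)=0\ \ (k,l\le6).\end{aligned} \tag{11}$$

Finally, put

$$X=\{(t,[a,b])\in\mathbb R^{15}\times F:a\in A(t),\ b\in B(t)\}.$$

Then $X=X_0\cup X_1\cup X_2$, where

$$X_1=Y_1\times F_0,\qquad X_2=\big((Y_+\cap Y_-)\times F\big)\cup(Y_+\times F_+)\cup(Y_-\times F_-).$$

**Proposition 1:** $X$ has an admissible map if and only if $\mathcal S$ has an integer solution.

**Proof:**

Suppose that $w$ is admissible, and let $\omega\in H^{14}(X)$ be the pullback of the generator of $H^{14}(S^{14})$. Then $\omega^2=0$. By Lemma 2, $\omega$ has the value $\pm1$ on $Y_0\times F_0$.

Define $e:Z\to Y_1$ by $e(z)=(\hat g(z)^M,s(z))$. Then $e\times\mathrm{id}$ maps $G\cup(K\times F)$ into $X$. The cone with apex $o$ gives a homotopy in $Y_1$ from $e|_{S^3}$ to $q\mapsto(q^M,0)$. Hence $\omega$ has the value $\pm M$ on the image of $S^3\times F_0$. By (8), it has the same value on the image of $S\times c$.

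By the Künneth formula, the pullback of $\omega$ to $K\times F$ is

$$x'h^7+xh^6+x''h^5,\qquad x'\in H^0(K),\quad x\in H^2(K),\quad x''\in H^4(K).$$

The coefficient of $h^{14}$ in its square is $x'^2$, so $x'=0$. The coefficient of $h^{12}$ is then $x\smile x$, so $x\smile x=0$. By (7), $\langle x,S\rangle=\pm M$. Thus (9) gives a common integer zero of the $Q_l$ with $x_0=\pm M$, and $\mathcal S$ is solvable.

Conversely, suppose that $\mathcal S$ is solvable. Extend a retraction $K\to S$ by the identity to obtain $\varrho:Z\to S^3$. Both $\varrho$ and $\hat g$ fix $S^3$ and map $K$ into the ball $\Delta_-$, so they are homotopic.

Let $\Psi:S^3\times F_0\to S^{14}$ be the restriction of $w_0/|w_0|$ to $Y_0\times F_0$. Define

$$w_1(q,y,b)=\Psi(q,b)\ \text{ on }X_1,\qquad w_2(q,y,[a,b])=\Phi(\varrho\pi y,[a,b])\ \text{ on }X_2.$$

The second formula makes sense because $\varrho(K)\subset S$ and $\varrho(\Delta_\pm)=\Delta_\pm$.

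On the 14-manifold $S^3\times F_0$, both $\Phi$ and $(q,b)\mapsto\Psi(q^M,b)$ have degree $\pm M$. After composing $\Phi$ with a reflection if necessary, they are homotopic by Hopf's degree theorem. On $X_1\cap X_2=(Y_+\cup Y_-)\times F_0$ we therefore have

$$w_1=\Psi(\hat g(\pi y)^M,b)\simeq\Psi(\varrho(\pi y)^M,b)\simeq w_2 .$$

So $w_1$ extends to a map $X_1\cup X_2\to S^{14}$. Rescale it by a positive function to agree with $w_0$ on $Y_0\times F_0$. Lemma 2 iii) now gives an admissible map on $X$. □

*The Hamiltonians.* Linearize the two matrices in (11) by (4), using the same degree $d$. Add zero rows so that the results $L_A$ and $L_B$ have equal size. With $t=(u_1,\dots,u_{15})$, set

$$H(u)=\begin{pmatrix}\mathsf H(L_A(t),\,u_{16}D+u_{17}C)&u_{18}\Pi\\ u_{18}\Pi&\mathsf H(L_B(t),\,-2u_{16}D+u_{17}C)\end{pmatrix}. \tag{12}$$

Here $\Pi(\xi,\zeta)=(0,\zeta)$, and the two blocks correspond to the qubit states $|0\rangle$ and $|1\rangle$. By Lemma 1, conditions i) and ii) of Theorem 1 hold. In particular, the system is controllable.

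**Proposition 2:** If some feedback for (12) has no equilibrium on a level set $\{V=\varepsilon\}$, where $0<\varepsilon<1$, then $X$ has an admissible map. If $X$ has an admissible map, then (12) has property (G).

**Proof:**

Map $X$ continuously and injectively into $\{V=\varepsilon\}$ by

$$\iota_\varepsilon(t,[a,b])=\frac{(\sqrt{1-\varepsilon}\,\nu(t)\otimes a,\ 0)\oplus(\sqrt\varepsilon\,\nu(t)\otimes b,\ 0)}{|\nu(t)|}.$$

By (5), $H(u)$ annihilates this state whenever the first 15 controls equal $t$, whatever the other three are. Let $\gamma$ denote the first 15 components of a feedback without equilibria on the level set. It is bounded, because the level set is compact. So $t-\gamma\circ\iota_\varepsilon$ is admissible.

Conversely, let $w$ be admissible, and choose $R$ such that $w\cdot t>0$ for $|t|\ge R$. For a state $\psi$, let $\xi_\alpha$ collect the $\alpha$-components of both blocks, and define

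$$\hat t_k(\psi)=\chi(|\xi_0|^2)\,\frac{\operatorname{Re}\langle\xi_0,\xi_{e_k}\rangle}{|\xi_0|^2}.$$

Here $\chi$ is a smooth cutoff with values in $[0,1]$. It vanishes near $0$ and equals $1$ at $|\nu(t)|^{-2}$ for all $|t|\le R$. Then $\hat t$ is smooth, and $\hat t\circ\iota_\varepsilon=\theta(t)\,t$ with $0\le\theta\le1$. We have $\theta=1$ for $|t|\le R$, and $\theta=0$ for $|t|\ge R'$, for some $R'\ge3$.

The set $X\cap\{|t|\le R'\}$ is compact. By Tietze's theorem and smoothing, there is a smooth map $\hat w:\{V=1/2\}\to\mathbb R^{15}$ with $|\hat w|\le2$ such that $w\cdot(\hat w\circ\iota_{1/2})>0$ on this set. Extend $\hat w$ to $\{0<V<1\}$ by making it invariant under positive rescaling of either block. Its derivatives grow at most like powers of $1/(V(1-V))$. Hence

$$\gamma=\hat t-\sigma_0(V)\hat w,\qquad \sigma_0(V)=e^{-1/(V(1-V))}, \tag{13}$$

extends smoothly to $\mathbb{CP}^{N-1}$. For $0<\varepsilon<1$,

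$$t-\gamma\circ\iota_\varepsilon=(1-\theta)t+\sigma_0(\varepsilon)\,\hat w\circ\iota_{1/2}\ne0. \tag{14}$$

Indeed, this vector has positive inner product with $w$ when $|t|\le R'$, and has norm at least one otherwise.

Use $\gamma$ for the first 15 controls. Put $u_{17}=u_{18}=0$, and let $u_{16}$ be a constant exceeding all values of $\|L_A(\gamma)\|$ and $\|L_B(\gamma)\|$. At an equilibrium with $0<V<1$, the two blocks of the state are nonzero eigenvectors with the same eigenvalue. By Lemma 1 and (5), that eigenvalue is zero and the state is $\iota_V(t,[a,b])$ with $t=\gamma(\psi)$. This contradicts (14). Condition iii) of Theorem 1 therefore holds, and (G) follows. □

**Proof of Theorem 2:**

Every step from $\mathcal S$ to (12) is effective. Propositions 1 and 2 give i) and the equilibria in ii). These equilibria lie arbitrarily close to the target set, so (L) fails in case ii). By Matiyasevich's theorem [18], no algorithm decides whether integer polynomial equations have an integer solution. □

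**Remark 1:** The negative case excludes every continuous feedback, whatever Lyapunov function is used to design it. In particular, it excludes sums of constant disturbances, continuous implicit perturbations and damping terms of the kind used in [4]–[6]. It does not cover time-dependent or switching laws, such as the resetting rule in [6]. The systems (12) have a multiple eigenvalue for every $u$, so the theorem is consistent with positive results for generic systems.

**Remark 2:** There is no computable function $b$ such that every locally stabilizable system (12) has a stabilizing feedback whose graph is described by at most $b(N)$ real polynomial equations and inequalities of degree at most $b(N)$. Otherwise, Tarski's decision procedure [15] could test whether some description of this size defines a feedback without equilibria on some level set $\{V=\varepsilon\}$, $0<\varepsilon<1$. By Theorem 2, this would decide $\mathcal S$.

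## IV. TARGET EIGENSTATE CASE

Now let $P=I-|\psi_f\rangle\langle\psi_f|$, where $|\psi_f\rangle$ is the first basis vector and is an eigenstate of $H_0$.

**Theorem 3:** For controllable systems with entries in $\mathbb Q(i)$, deciding (L) and deciding (G) are both PSPACE-hard under polynomial-time reductions. Here $N$ and $r$ are part of the input, and the matrices are written out in full.

**Proof:**

Given a 3-CNF formula and two of its solutions, it is PSPACE-complete to decide whether they are joined by a path of solutions that changes one variable at a time [19]. We may assume that the two solutions are distinct and that no clause is a tautology. We construct a system that has (G) if they are not joined, and fails (L) if they are joined. This suffices, since PSPACE is closed under complement.

*Construction.* Let the formula have $n$ variables. In $\mathbb R^{2n}$, impose $x_l^2+x_l'^2=x_l$ for every $l$. For every clause, impose $\prod(1-\ell(x))=0$, where $\ell$ runs over its literals, written as $x_l$ or $1-x_l$.

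This set projects onto a union of faces of $[0,1]^n$ whose 1-skeleton is the graph of solutions. The projection has a continuous section, and the fibers over vertices are single points. So the two solutions are joined in this set exactly when they are joined in the graph.

Use (6) with $m=1$, $j=2n$ and $p=4n$. Embed the set in $\mathbb R^p$ by a rational affine map that sends the two solutions to the two points $(\pm1,0)$ of $Y_0$. The image $Y_1$ is the zero set of a polynomial $\varphi_1$ of degree at most 6, and $\dim Y_1\le n\le p-3$. Put $X=X_0\cup(Y_1\times S^{2j-1})$.

Let $L(t)$ be the linearization, with $d=8$, of the equations $\varphi_1(\kappa_kb_l-\kappa_lb_k)=0$. The unit vectors in $\ker L(t)$ are exactly the vectors $\nu(t)\otimes b/|\nu(t)|$ with $(t,b)\in X$. Put $L(\tau,t)=\tau L_0+\sum t_kL_k$, and define

$$H=\mathsf H(\hat L,\mu D+\mu'C),\qquad \hat L(\psi_0,\psi_1,\xi)=\big(\psi_1-v\psi_0,\ L(\tau,t)\xi\big). \tag{15}$$

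The controls are $(\tau,t,\mu,\mu',v)$. The state is $(\psi_0,\psi_1,\xi,\zeta)$ with $\psi_0,\psi_1\in\mathbb C$, and the target is $(1,0,0,0)$. The construction takes polynomial time because $d$ is fixed. By Lemma 1, conditions i) and ii) of Theorem 1 hold with $u_r=v$.

*The solutions are not joined.* Extend $w_0$ from $Y_0\times S^{2j-1}$ to $Y_1\times S^{2j-1}$ by using $w_0((1,0),b)$ over the component of $(1,0)$, and $w_0((-1,0),b)$ over the other components. By Lemma 2, $X$ has an admissible map.

Apply the construction (13)–(14) on the unit sphere of the $\xi$-space, with $1$ in place of $\sigma_0$. It gives a smooth function $\gamma$ on this sphere with $L(\gamma(\xi))\xi\ne0$. Put

$$\eta=\bar\psi_0\xi,\qquad (\tau,t)=e^{-1/|\eta|^2}\big(1,\gamma(\eta/|\eta|)\big),$$

extended by zero at $\eta=0$. Let $\mu$ be a large constant, and let $\mu'=v=0$.

An equilibrium with $0<V<1$ has $\psi_0\ne0$, so its eigenvalue is zero. Lemma 1 gives $\zeta=0$, $\psi_1=0$ and $L(\tau,t)\xi=0$, with $\xi\ne0$. This contradicts the choice of $\gamma$. Theorem 1 now gives (G).

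*The solutions are joined.* Suppose that (L) holds. Use the coordinates $z=(\psi_1,\xi,\zeta)$ with $\psi_0=1$, and let $f$ be the closed-loop vector field. The target is an equilibrium, so $v(0)=0$. An asymptotically stable zero of a continuous vector field in even dimension has index one [8], [20]. Thus $f$ has no zero on a small sphere $|z|=\varepsilon$, and has degree one there.

The vector $(1,v,0,0)$ always lies in the kernel of (15). Put $z^*=(v(z),0,0)$. If $z=z^*$, then $f(z)=0$, so $z\ne z^*$ on the sphere.

With the controls frozen, the function $E(z)=|1+v\psi_1|^2/(1+|z|^2)$ is conserved. For small $v$ it is strictly concave on a fixed ball about $0$, with maximum at $z^*$. Therefore $dE(f)=0$ and $dE(z-z^*)<0$ on the sphere, and the linear homotopy from $f$ to $z-z^*$ has no zero there. Hence $z-z^*$ has degree one.

Since $z^*$ takes values in a real line, the reduction property of the degree shows that $s\mapsto s-v(s,0,0)$ has degree one on $[-\varepsilon,\varepsilon]$. That is,

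$$v(\varepsilon,0,0)<\varepsilon,\qquad v(-\varepsilon,0,0)>-\varepsilon. \tag{16}$$

Let $\Gamma$ be the compact set of points $z=(s,\xi,0)$ on the sphere with $s=v(z)$. None of them is an equilibrium, so $L(\tau(z),t(z))\xi\ne0$ on $\Gamma$. Identify $\mathbb R^p$ with $\mathbb C^j$, and define on $\Gamma$ the continuous function

$$\tilde t=\begin{cases}t/\tau,&|\tau|\ge\delta,\\ \delta^{-1}e^{i\pi(\delta-\tau)/(2\delta)}\,t,&|\tau|\le\delta.\end{cases}$$

By (4), $|L(0,t)\xi|$ depends on $t$ only through $|t|$. For $|\tau|\le\delta$ it follows that

$$\delta\,|L(\tilde t)\xi|\ge|L(\tau,t)\xi|-2\delta|L_0\xi|.$$

For small $\delta>0$ we therefore have $L(\tilde t)\xi\ne0$ throughout $\Gamma$. Extend $\tilde t$ continuously to the sphere, and choose $R>1+\max|\tilde t|$.

Join the two inner boundary spheres of $X_R$ by a cylinder $[0,1]\times S^{2j-1}$, and map this cylinder into $X$ along a path in $Y_1$. The Jacobian of $\kappa$ has opposite signs at $(\pm1,0)$, so the resulting manifold $\Sigma$ is orientable. Its only boundary is the sphere $|t|=R$. On $\Sigma\times[-\varepsilon,\varepsilon]$, consider

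$$(t,b,s)\longmapsto\big(t-\tilde t(z),\ s-v(z)\big),\qquad z=\Big(s,\ \sqrt{\varepsilon^2-s^2}\,\frac{\nu(t)\otimes b}{|\nu(t)|},\ 0\Big).$$

By (16) and the choice of $R$, the linear homotopy from this map to $(t,s)$ has no zero on the boundary. So the map has degree $\pm1$ and has a zero. At that zero, $z\in\Gamma$ and $L(\tilde t)\xi=L(t)\xi=0$. This contradiction shows that (L) fails. □

## V. CONCLUSION

For target subspaces, the sufficient conditions of quantum Lyapunov control cannot be completed to an algorithmic criterion for stabilization by continuous time-independent feedback. This is already so for one qubit of a controllable closed system with 18 controls, when the dimension of the register is unrestricted. For a single target eigenstate and an unrestricted number of controls, the problem is PSPACE-hard. Whether that last problem is decidable is not settled here.
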